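# On the limits of ensembling for prediction-powered quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered quantile regression can debias either a smoothed score or the fitted coefficients. Takeishi, Ding and He (2026) combine these two estimators with bootstrap minimum-variance weights and leave the theory of the ensemble open. We show that it can lose guarantees that both constituents keep. We assume bounded covariates, regular conditional densities, a Gaussian kernel, enough bootstrap replications, and a bandwidth $h$ in a range containing the default. When the coefficients of the outcome and the surrogate differ by order $n^{-1/2}$, the ensemble behaves as a randomized shrinkage estimator, whose limit we derive. Unless its first-order correction vanishes, a suitably directed surrogate bias of standardized size $s$ multiplies its asymptotic risk by $1+(5+o(1))/s^2$ as $s\to\infty$ and makes its percentile interval undercover. In a Gaussian example it is more than 10% worse than ignoring the predictions. With matrix weights, the worst-case risk inflation has exact order $p$, the number of covariates, and coverage can tend to zero as first $n$ and then $p$ grows. For the componentwise ensemble, a vanishing ridge penalty removes the effect exactly when it dominates $1/(nh)$.

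## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes how covariates move different parts of an outcome distribution. When outcomes are expensive, a small labeled sample is often accompanied by a larger one that records only a prediction of the outcome. Prediction-powered inference (Angelopoulos et al., 2023) uses such predictions without trusting them. Its intervals are meant to remain valid when the predictions are biased, and its tuned estimators are meant to be no less efficient than those based on the labels alone.

There are two main constructions. Score debiasing (SD) corrects the estimating equation, and predict-then-debias (PTD) corrects the estimate (Chen and Chen, 2000; Kluger et al., 2025). Takeishi, Ding and He (2026), hereafter TDH, develop both for quantile regression, using the convolution smoothing of Fernandes, Guerre and Horta (2021) and He et al. (2023). They prove asymptotic normality and give optimal tuning matrices. Since neither estimator dominates, they also combine the two, coordinate by coordinate, with weights that minimize the bootstrap variance. This ensemble gives shorter intervals than either constituent in their simulations. They leave open its asymptotic behavior and the consistency of its weights.

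This paper addresses both questions under the assumptions of Section 3. If the two estimators differ at first order, the weights are consistent, provided the bootstrap multipliers are normalized within each sample. Our main results concern a surrogate whose quantile regression coefficient is within order $n^{-1/2}$ of the target. The two estimators then agree at first order, and the bootstrap magnifies their second-order difference into a first-order correction. That correction reintroduces the bias of the surrogate. We prove three consequences.

1. **The componentwise ensemble cannot dominate its constituents.** Whenever its correction is nonzero, it has larger asymptotic risk than both, and undercovers, along suitable sequences of slightly biased surrogates. The leading constants do not depend on the model (Proposition 3.3). It can also be worse than the labeled-only estimator (Proposition 4.1).
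2. **Matrix weights can be far worse.** Their worst-case risk inflation in this regime has order $p$, against at most 16 for componentwise weights. Their limiting coverage can tend to zero as $p$ grows (Propositions 3.4 and 4.2).
3. **There is a sharp repair.** A ridge penalty $\lambda_n\to0$ in the componentwise weights removes the correction if $nh\lambda_n\to\infty$, and fails to do so if $nh\lambda_n$ has a finite limit.

Minimum-variance combination goes back at least to Bates and Granger (1969). The closest general theory is that of Lavancier and Rochet (2016), who treat componentwise and matrix weights. Their oracle result needs the joint error matrix to be estimated with vanishing *relative* error, which is a strong requirement when that matrix is asymptotically singular. García Meixide and Ríos Insua (2026) allow singularity for convex weights, which cannot diverge. Yu, Shan and Wang (2026) extend smoothed score debiasing to several predictions and regularize its tuning matrices. They combine scores within one equation, rather than an SD and a PTD estimate.

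Two classical phenomena lie behind our results. The bootstrap of a first-order degenerate statistic contains a cross term between sampling and resampling noise (Babu, 1984; Chen and Fang, 2019). Estimators that average toward a restricted fit have nonstandard local limits (Hjort and Claeskens, 2003; Pötscher, 2006), and superefficiency has a price at nearby parameters (Hájek, 1972). What is new here is that the first phenomenon produces the second, although both estimators being averaged are debiased.

Section 2 defines the estimators. Section 3 states the limit theory and the bounds, Section 4 gives the example, and Section 5 concludes. Proofs are in the appendix.

## 2 Model and estimators

Fix $\tau\in(0,1)$. Let $Y$ be an outcome, $\hat Y$ a surrogate, and $X\in\mathbb R^p$ a covariate vector. With $\psi(\beta;y,x)=\{\mathbb I(y<x^\top\beta)-\tau\}x$, let the target $\beta_0$ and the surrogate coefficient $\gamma_0$ solve
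$$\mathbb E\,\psi(\beta_0;Y,X)=0,\qquad \mathbb E\,\psi(\gamma_0;\hat Y,X)=0 .$$
Neither linear quantile model needs to be correctly specified.

Take $n+N$ independent copies of $(Y,\hat Y,X)$, with $Y_i$ observed only for $i\le n$. To describe a small bias, fix $t\in\mathbb R^p$ and suppose that the analyst receives
$$\hat Y_{n,i}=\hat Y_i-X_i^\top t/\sqrt n$$
as the surrogate. The case $t=0$ is the fixed-distribution setting of TDH.

### 2.1 The two smoothed estimators

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\psi_h(\beta;y,x)=\{\Phi((x^\top\beta-y)/h)-\tau\}x$.

For $b=1,\dots,B$, let the multipliers $w_{b,i}$ be independent and uniform on $\{0,2\}$, as in the simulations of TDH. We call these *raw*. *Normalized* multipliers are the raw ones divided by their average within the labeled or the unlabeled sample. Set $w_{0,i}=1$, so that $b=0$ gives the point estimates; we often omit that superscript.

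Define
$$\hat\Psi_1^{(b)}(\beta)=\frac1n\sum_{i\le n}w_{b,i}\psi_h(\beta;Y_i,X_i),\qquad
\hat\Psi_2^{(b)}(\beta)=\frac1n\sum_{i\le n}w_{b,i}\psi_h(\beta;\hat Y_{n,i},X_i),$$
$$\hat\Psi_3^{(b)}(\beta)=\frac1N\sum_{i>n}w_{b,i}\psi_h(\beta;\hat Y_{n,i},X_i),$$
with respective roots $\hat\beta_{\rm lab}^{(b)}$, $\hat\gamma_{\rm lab}^{(b)}$ and $\hat\gamma_{\rm unlab}^{(b)}$. The SD estimator $\hat\beta_{\rm SD}^{(b)}$ is any root of $\hat\Psi_1^{(b)}-\hat W(\hat\Psi_2^{(b)}-\hat\Psi_3^{(b)})$. The PTD estimator is
$$\hat\beta_{\rm PTD}^{(b)}=\hat\beta_{\rm lab}^{(b)}-\tilde W(\hat\gamma_{\rm lab}^{(b)}-\hat\gamma_{\rm unlab}^{(b)}).$$

We use the tuning matrices recommended by TDH, held fixed across replications. Let $\Lambda_{\rm lab}$ and $\Lambda_{\rm unlab}$ be the variances of $\psi(\beta_0;Y,X)$ and $\psi(\beta_0;\hat Y,X)$, and let $\Lambda_{\rm cov}$ be their covariance. Then
$$\hat W=\frac{\hat\Lambda_{\rm cov}\hat\Lambda_{\rm unlab}^{-1}}{1+n/N},\qquad
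\tilde W=\frac{\{n\,\widehat{\rm Cov}(\hat\beta_{\rm lab},\hat\gamma_{\rm lab})\}\{N\,\widehat{\rm Var}(\hat\gamma_{\rm unlab})\}^{-1}}{1+n/N}.$$
Here $\hat\Lambda_{\rm cov}$ and $\hat\Lambda_{\rm unlab}$ are sample analogs evaluated at $\hat\beta_{\rm lab}$. The symbols $\widehat{\rm Cov}$ and $\widehat{\rm Var}$ denote sample moments over $b=1,\dots,B$.

### 2.2 Ensembles

Let $\Delta^{(b)}=\sqrt n(\hat\beta_{\rm SD}^{(b)}-\hat\beta_{\rm PTD}^{(b)})$. For a ridge penalty $\lambda_n\ge0$, put
$$\hat C=\widehat{\rm Cov}(\sqrt n\hat\beta_{\rm PTD},\Delta),\qquad \hat Q=\widehat{\rm Var}(\Delta)+\lambda_nI,$$
$$\hat\beta_{\rm ENS}^{(b)}=\hat\beta_{\rm PTD}^{(b)}+\hat A(\hat\beta_{\rm SD}^{(b)}-\hat\beta_{\rm PTD}^{(b)}).$$

The *componentwise ensemble* takes $\hat A={\rm diag}(\hat c_j)$ with $\hat c_j=-\hat C_{jj}/\hat Q_{jj}$. With raw multipliers and $\lambda_n=0$, it is the estimator of TDH, Section 2.3. The *matrix ensemble* takes $\hat A=-\hat C\hat Q^{-1}$. For $\lambda_n=0$ it minimizes the whole bootstrap covariance matrix, so it is the natural candidate for improvement.

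In both cases, the percentile interval $\hat I_j$ joins the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\beta^{(b)}_{{\rm ENS},j}$, $1\le b\le B$.

## 3 Asymptotic properties

The following assumptions are in force throughout, with $p$ fixed as $n\to\infty$.

**Assumption 1.** $X$ is bounded. Given $X$, the pair $(Y,\hat Y)$ has a bounded density, and its marginal densities $f_{Y|X}$ and $f_{\hat Y|X}$ are bounded and Lipschitz. The constants do not depend on $X$.

**Assumption 2.** The matrices $H=\mathbb E[f_{Y|X}(X^\top\beta_0)XX^\top]$, $J=\mathbb E[f_{\hat Y|X}(X^\top\gamma_0)XX^\top]$, $\Lambda_{\rm unlab}$ and $\Lambda_{\rm cov}$ are nonsingular.

**Assumption 3.** We have $n/N\to r\in[0,\infty)$, $\lambda_n\to0$ and $nh\lambda_n\to\lambda\in[0,\infty]$. For some $\eta\in(0,1/12)$ and all large $n$,
$$n^{-1/2+\eta}\le h\le n^{-1/3-\eta},\qquad n^{1+2\eta}h\le B\le n^{1/\eta}.$$

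Assumptions 1 and 2 describe a regular problem with an informative surrogate. Assumption 3 allows the default bandwidth $h=\{(p+\log n)/n\}^{2/5}$ of TDH, for example with $B=n$. The lower bound on $B$ makes Monte Carlo error negligible. We write $W=(1+r)^{-1}\Lambda_{\rm cov}\Lambda_{\rm unlab}^{-1}$.

### 3.1 Estimators that differ at first order

**Proposition 3.1.** *Let $t=0$. Then $(\sqrt n(\hat\beta_{\rm PTD}-\beta_0),\Delta^{(0)})$ converges in distribution to a centered Gaussian pair $(U,\Delta)$. Suppose $d_j={\rm Var}(\Delta_j)>0$, and put*
$$c_j^*=-{\rm Cov}(U_j,\Delta_j)/d_j,\qquad m=H^{-1}W\,\mathbb E\,\psi(\beta_0;\hat Y,X).$$
*For the componentwise ensemble, $\hat c_j\to_pc_j$ and $\sqrt n(\hat\beta_{{\rm ENS},j}-\beta_{0,j})\to_dU_j+c_j\Delta_j$, where*
$$c_j=c_j^*\quad\text{(normalized multipliers)},\qquad c_j=\frac{d_j\,c_j^*}{d_j+(1+r)m_j^2}\quad\text{(raw multipliers)}.$$
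*With normalized multipliers and a positive limiting variance, the coverage of $\hat I_j$ tends to $1-\alpha$.*

The vector $m$ is nonzero exactly when $\gamma_0\ne\beta_0$. Raw multipliers can miss the oracle weight $c_j^*$ because the surrogate score is not centered at $\beta_0$. Normalization repairs this, but it has no effect on the problem below.

### 3.2 Estimators that agree at first order

From now on, suppose that $\gamma_0=\beta_0$, so that the observed surrogate has coefficient $\beta_0-t/\sqrt n$. The equality holds, for instance, in the simulation design of TDH at $\tau=1/2$ when the predictor is the exact conditional mean.

We first describe the limit. Let $\xi=(\xi_1,\xi_2,\xi_3,G)$, with $G=(G_1,G_2,G_3)$, consist of the following independent centered Gaussian blocks.

- The vectors $(\xi_1,\xi_2)$ have variances $\Sigma_{\rm lab}=H^{-1}\Lambda_{\rm lab}H^{-1}$ and $\Sigma_{\rm unlab}=J^{-1}\Lambda_{\rm unlab}J^{-1}$, and covariance $H^{-1}\Lambda_{\rm cov}J^{-1}$.
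- The vector $\xi_3$ has variance $r\Sigma_{\rm unlab}$.
- The symmetric matrix $G_1$ satisfies ${\rm Cov}(G_{1,kl},G_{1,k'l'})=(2\sqrt\pi)^{-1}\mathbb E[f_{Y|X}(X^\top\beta_0)X_kX_lX_{k'}X_{l'}]$.
- The matrix $G_2$ is defined likewise with $f_{\hat Y|X}$.
- The matrix $G_3$ has the law of $\sqrt r\,G_2$.

The vectors represent the errors of the three fits, and the matrices represent the errors of their Hessians. With $\Omega=H^{-1}WJ$, put
$$V=\xi_2-\xi_3,\qquad U=\xi_1-\Omega V,\qquad Z=U-\xi_3,\qquad \Sigma={\rm Var}(U).$$
Direct calculation gives ${\rm Cov}(U,V)=0$, so $\Sigma\preceq\Sigma_{\rm lab}$. Define also
$$\Xi=-H^{-1}G_1\Omega+H^{-1}W\{G_3+\Lambda_{\rm unlab}J^{-1}(G_3-G_2)\Lambda_{\rm unlab}^{-1}J\},$$
$$\Pi(G;v,z)=H^{-1}\{(G_1\Omega-WG_2)v+W(G_2-G_3)z\}.$$

Primed variables are built from an independent copy $\xi'$ of $\xi$. The operators $\mathbb E'$, ${\rm Var}'$ and ${\rm Cov}'$ are conditional on $\xi$. Set
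$$D=\Xi V+\Pi(G;V,Z+t),\qquad D^*=\Xi(V+V')+\Pi(G+G';V+V',Z+Z'+t),\tag{3.1}$$
$$C={\rm Cov}'(U',D^*),\qquad Q={\rm Var}'(D^*)+\lambda I.$$
Let $A=-{\rm diag}(C_{jj}/Q_{jj})$ for componentwise weights and $A=-CQ^{-1}$ for matrix weights, with $A=0$ if $\lambda=\infty$. Finally, put
$$T=U+AD,\qquad T^*=U+U'+AD^*.$$

**Proposition 3.2.** *Suppose $\gamma_0=\beta_0$. For every $t$, either ensemble and either type of multiplier, the following limits hold jointly.*

*(a) Both $\sqrt n(\hat\beta_{\rm SD}-\beta_0)$ and $\sqrt n(\hat\beta_{\rm PTD}-\beta_0)$ converge in distribution to $U$.*

*(b) $(nh)^{-1/2}\hat A\to_dA$ and $\sqrt n(\hat\beta_{\rm ENS}-\beta_0)\to_dT$.*

*(c) The endpoints of $\sqrt n(\hat I_j-\beta_{0,j})$ converge in distribution to the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $T_j^*$ given $\xi$.*

*In particular, if $\lambda=\infty$, then $T=U$, and the coverage of $\hat I_j$ tends to $1-\alpha$ whenever $\Sigma_{jj}>0$.*

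By (a), the bias $t$ does not affect either constituent, and both remain at least as efficient as the labeled-only estimator. The ensemble is affected because $D$ contains the product $(G_2-G_3)(Z+t)$. The second factor is the gap between the debiased estimate and the naive estimate $\hat\gamma_{\rm unlab}$. The first factor has mean zero, but the bootstrap conditions on it, and it reappears in the weight.

Since $D$ is linear in $G$, we have $\mathbb E[U_jD_j]=0$. No deterministic multiple of $D_j$ can therefore reduce the variance of $U_j$. Nevertheless, for $\lambda=0$ the componentwise ensemble reports the smaller bootstrap variance $\Sigma_{jj}-C_{jj}^2/Q_{jj}$.

### 3.3 Lower and upper bounds

We call $\mathbb ET_j^2$ the asymptotic risk. By Fatou's lemma, it is a lower bound for $\liminf_n n\,\mathbb E(\hat\beta_{{\rm ENS},j}-\beta_{0,j})^2$. Write $\pi_j(t)=\limsup_n\mathbb P(\beta_{0,j}\in\hat I_j)$ and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

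Let $\sigma_j={\rm Cov}(Z,U_j)$ and $\omega_j=W^\top H^{-1}e_j$, where $e_j$ is the $j$th coordinate vector. Consider the condition
$$\mathbb E\big[f_{\hat Y|X}(X^\top\beta_0)(X^\top\sigma_j)^2(X^\top\omega_j)^2\big]>0.\tag{3.2}$$
It fails exactly when $C_{jj}=0$ almost surely, in which case the componentwise ensemble has $T_j=U_j$. It holds, for example, if $r=0$, $\Sigma_{jj}>0$, and $X$ consists of an intercept and a vector with a Lebesgue density.

**Proposition 3.3.** *Suppose $\gamma_0=\beta_0$, $\lambda<\infty$, and (3.2) holds. For the componentwise ensemble and $t=s\,\sigma_j/\sqrt{\Sigma_{jj}}$, as $s\to\infty$,*
$$\frac{\mathbb ET_j^2}{\Sigma_{jj}}=1+\frac{5+o(1)}{s^2},\qquad \pi_j(t)=1-\alpha-\frac{6z_\alpha\phi(z_\alpha)+o(1)}{s^2}.$$
*Hence, for every sufficiently large fixed $s$, the ensemble has larger asymptotic risk than both constituents, and its interval undercovers.*

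The leading constants do not depend on $p$, $\tau$, $r$, $\lambda$ or the distribution of the data. Together, Propositions 3.2 and 3.3 identify $1/(nh)$ as the critical ridge penalty. With normalized multipliers, the choice $\lambda_n=(nh)^{-1/2}$ attains the oracle variance in Proposition 3.1 and gives $T=U$ in Proposition 3.2.

The next result limits the possible loss.

**Proposition 3.4.** *Suppose $\gamma_0=\beta_0$. For all $t$ and $j$, the componentwise ensemble has $\mathbb ET_j^2\le16\,\Sigma_{jj}$, and the matrix ensemble has $\mathbb ET_j^2\le(1+3\sqrt p)^2\,\Sigma_{jj}$.*

## 4 A Gaussian example

Let $\tau=1/2$, $r=0$ and $\lambda_n=0$. Let $X=(1,X_2,\dots,X_p)^\top$, where $X_2,\dots,X_p$ are independent random signs. For $\rho\in(0,1)$, let
$$\hat Y=X^\top\beta_0+\rho\,\varepsilon_1,\qquad Y=\hat Y+\sqrt{1-\rho^2}\,\varepsilon_2,\tag{4.1}$$
where $\varepsilon_1$ and $\varepsilon_2$ are standard normal, independent of each other and of $X$. Assumptions 1 and 2 hold, and $\gamma_0=\beta_0$. With $\kappa=(2/\pi)\arcsin\rho$, we have $\Sigma_{\rm lab}=(\pi/2)I$ and $\Sigma=(1-\kappa^2)\Sigma_{\rm lab}$.

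**Proposition 4.1.** *In model (4.1) with $p=1$, for all sufficiently small $\rho$,*
$$\mathbb ET^2<\tfrac{23}{32}\,\Sigma_{\rm lab}\quad\text{at }t=0,\qquad\qquad \mathbb ET^2>1.1\,\Sigma_{\rm lab}\quad\text{at }t=4\sqrt\Sigma .$$

A nearly useless surrogate thus lowers the asymptotic risk by more than 28% when its median is exactly right. When its median is off by four standard errors, it is better to discard it. The proof shows that, in standard-error units and as $\rho\to0$,
$$T\to u-\frac{x^2\,(u+s)}{1+x^2+(u+s)^2},\qquad s=t/\sqrt\Sigma,\tag{4.2}$$
where $u$ and $x$ are independent standard normal variables. This is a rule of the James and Stein (1961) form, with a random constant, that shrinks toward the naive estimate.

**Proposition 4.2.** *Fix $\rho\in(0,1)$ in model (4.1) and use the matrix ensemble. There are constants $K,c>0$, depending only on $\rho$, such that for $t=K\sqrt{p\,\Sigma_{11}}\,e_1$,*
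$$\mathbb ET_1^2\ge c\,p\,(\Sigma_{\rm lab})_{11}\quad\text{for all large }p,\qquad\text{and}\qquad \lim_{p\to\infty}\pi_1(t)=0 .$$

The order $p$ in Proposition 3.4 is therefore sharp, and adding a small constant to the surrogate attains it. The same order is familiar from the largest coordinate risk of the James–Stein estimator (Efron and Morris, 1972).

## 5 Conclusion

With normalized multipliers, the componentwise ensemble attains its oracle variance when the SD and PTD estimators differ at first order. When the surrogate is nearly unbiased for the target, any first-order correction by this ensemble is paid for in risk and coverage at nearby surrogates. Matrix weights can raise the price to order $p$. A ridge penalty with $1/(nh)\ll\lambda_n\ll1$ removes the correction and preserves the oracle result.

We have not treated bandwidths of order $n^{-1/3}$ or larger, calibrated surrogates, or $p$ growing jointly with $n$. The exact worst-case constant for the componentwise ensemble, which lies between $1.1$ and $16$ in the regime of Section 3.2, also remains open.

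## Appendix

Put $a_n=(nh)^{-1/2}$, $\delta_n=n^{-\eta}$, $r_n=n/N$, $n_1=n_2=n$ and $n_3=N$. Assumption 3 gives
$$\max\{n^{-1/2},\,h,\,B^{-1/2},\,n^{-1}h^{-3/2}\}\le a_n\delta_n,\qquad \max\{a_n,\,h^{1/2},\,n^{1/2}h^2\}\le\delta_n,$$
which we use without further comment. We write $R^{(b)}=\tilde O(x_n)$ if, for some constant $L$, $\max_{0\le b\le B}\|R^{(b)}\|\le x_n\log^Ln$ with probability tending to one.

Let $\Psi_1(\beta)=\mathbb E\,\psi(\beta;Y,X)$, $\Psi_2(\beta)=\Psi_3(\beta)=\mathbb E\,\psi(\beta;\hat Y,X)$ and $\bar\Psi_k=\mathbb E\hat\Psi_k^{(0)}$. Denote the roots of $\bar\Psi_k$ and $\hat\Psi_k^{(b)}$ by $\theta_{k,n}$ and $\hat\theta_k^{(b)}$. With raw multipliers, define
$$g_k^{(b)}=\sqrt{n_k}\,\hat\Psi_k^{(b)}(\theta_{k,n}),\qquad \hat H_k^{(b)}=\nabla\hat\Psi_k^{(b)}(\theta_{k,n}).$$
The matrices $W_n$ and $\Omega_n$ are $W$ and $\Omega$ with $r_n$ in place of $r$.

By Hoeffding's inequality, normalization multiplies $\hat\Psi_k^{(b)}$ by a scalar $1+\tilde O(n_k^{-1/2})$. It leaves $\hat\theta_k^{(b)}$, $\tilde W$ and the PTD estimator unchanged.

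## A Proofs

### Proof of Proposition 3.1

By Lemmas B.2 and B.3, $\sqrt n(\hat\beta^{(b)}_{\rm PTD}-\beta_0)$ equals a linear combination of $g_1^{(b)},g_2^{(b)},g_3^{(b)}$ with deterministic convergent coefficients, up to $\tilde O(\delta_n)$.

Next, linearize the SD equation at $\theta_{1,n}$ by Lemma B.1. Since $\bar\Psi_2=\bar\Psi_3$, its slope is $H+\tilde O(a_n)$. Hence
$$\sqrt n(\hat\beta_{\rm SD}^{(b)}-\beta_0)=-H^{-1}\big\{g_1^{(b)}-W_n\sqrt n(\hat\Psi_2^{(b)}-\hat\Psi_3^{(b)})(\theta_{1,n})\big\}+\tilde O(\delta_n).$$
All scores in these expansions are bounded and converge in $L^2$ to their unsmoothed versions. Lemma B.4 therefore applies and gives the joint Gaussian limit.

The only score with a nonzero mean is $\psi_h(\theta_{1,n};\hat Y,X)$, and it occurs only in the SD expansion. Raw multipliers reproduce uncentered second moments. The labeled sample thus adds $mm^\top$, and the unlabeled sample adds $r\,mm^\top$, to the limiting bootstrap variance of $\Delta^{(b)}$. The covariance with the PTD estimator is unaffected. Thus
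$$\hat C\to_p{\rm Cov}(U,\Delta),\qquad \hat Q\to_p{\rm Var}(\Delta)+(1+r)mm^\top .$$

If $\bar w$ is the average multiplier in sample $k$, then $\hat\Psi_k^{(b)}/\bar w=\hat\Psi_k^{(b)}-(\bar w-1)\bar\Psi_k+\tilde O(n^{-1})$. Normalization therefore centers the summands, and the term $(1+r)mm^\top$ disappears. In this case the bootstrap law of $\sqrt n(\hat\beta^{(b)}_{{\rm ENS},j}-\hat\beta_{{\rm ENS},j})$ converges to that of $U_j+c_j^*\Delta_j$. Slutsky's theorem and the symmetry of the normal law finish the proof. ∎

### Proof of Proposition 3.2

*(i) An identity for the difference.* We suppress the index $b$ in this step. By Lemmas B.2 and B.3, all five estimates equal $\beta_0+\tilde O(n^{-1/2})$. Since $\hat\Psi_k(\hat\theta_k)=0$, Lemma B.1(c) gives, for either type of multiplier,
$$\hat\Psi_k(\hat\beta_{\rm SD})=\hat H_k(\hat\beta_{\rm SD}-\hat\theta_k)+\tilde O(n^{-1/2}a_n\delta_n).$$
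Substitute these into the SD equation, and use
$$\hat H_2(\beta-\hat\theta_2)-\hat H_3(\beta-\hat\theta_3)=(\hat H_2-\hat H_3)(\beta-\hat\theta_3)-\hat H_2(\hat\theta_2-\hat\theta_3).$$
Subtracting the definition of $\hat\beta_{\rm PTD}$, we obtain
$$\Delta=(\tilde W-\hat H_1^{-1}\hat W\hat H_2)\sqrt n(\hat\theta_2-\hat\theta_3)+\hat H_1^{-1}\hat W(\hat H_2-\hat H_3)\sqrt n(\hat\beta_{\rm SD}-\hat\theta_3)+\tilde O(a_n\delta_n).\tag{A.1}$$

*(ii) Expansion.* Let $\xi_n^{(b)}$ have the six components
$$-H^{-1}g_1^{(b)},\quad -J^{-1}g_2^{(b)},\quad -\sqrt{r_n}J^{-1}g_3^{(b)},\quad G_{k,n}^{(b)}=a_n^{-1}(\hat H_k^{(b)}-\mathbb E\hat H_k^{(0)})\quad(k=1,2,3).$$
Each is $\tilde O(1)$ by Lemma B.1. That lemma also shows that $\mathbb E\hat H_1^{(0)}-H$, $\mathbb E\hat H_2^{(0)}-J$ and $\mathbb E\hat H_3^{(0)}-J$ are $O(a_n\delta_n)$. Expanding the inverses and using Lemma B.3 gives
$$\tilde W=\Omega_n+a_n\Xi_n+\tilde O(a_n\delta_n),$$
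$$(\hat H_1^{(b)})^{-1}\hat W\hat H_2^{(b)}=\Omega_n-a_nH^{-1}(G_{1,n}^{(b)}\Omega_n-W_nG_{2,n}^{(b)})+\tilde O(a_n\delta_n).$$
Here $\Xi_n$ is $\Xi$ evaluated at $G^{(0)}_{k,n}$, $W_n$ and $\Omega_n$.

Both matrix factors in (A.1) are thus $\tilde O(a_n)$. Hence $\Delta^{(b)}=\tilde O(a_n)$, and we may replace $\hat\beta_{\rm SD}$ by $\hat\beta_{\rm PTD}$ on the right side of (A.1).

By Lemma B.2, the vectors
$$\sqrt n(\hat\beta^{(b)}_{\rm PTD}-\beta_0),\qquad \sqrt n(\hat\theta_2^{(b)}-\hat\theta_3^{(b)}),\qquad \sqrt n(\hat\beta^{(b)}_{\rm PTD}-\hat\theta_3^{(b)})$$
equal $U$, $V$ and $Z+t$ evaluated at $\xi_n^{(b)}$, up to $\tilde O(\delta_n)$ and with $r_n$ in place of $r$. In the same sense,
$$\big(\sqrt n(\hat\beta_{\rm PTD}^{(b)}-\beta_0),\ a_n^{-1}\Delta^{(b)}\big)=(U+U',D^*)+\tilde O(\delta_n),\tag{A.2}$$
where the right side is evaluated at $\xi=\xi_n^{(0)}$ and $\xi'=\xi_n^{(b)}-\xi_n^{(0)}$.

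*(iii) The Gaussian limit.* The vector $\xi_n^{(0)}$ is a centered sum of independent terms of norm $O(a_n)$, and $\xi_n^{(b)}-\xi_n^{(0)}$ is the corresponding multiplier sum. With $\phi_h=h^{-1}\phi(\cdot/h)$, Assumption 1 gives, uniformly in $X$,
$$h\,\mathbb E[\phi_h(X^\top\theta_{1,n}-Y)^2\mid X]\to(2\sqrt\pi)^{-1}f_{Y|X}(X^\top\beta_0),$$
and likewise for the surrogate. The covariance of $G^{(0)}_{1,n}$ and $G^{(0)}_{2,n}$ is $O(h)$, because the joint density is bounded. Covariances between vector and matrix components are $O(h^{1/2})$. The outer products of the means of the summands add up to $O(h)$. Thus Lemma B.4 applies to (A.2) with $\Theta=\Theta'={\rm Var}(\xi)$.

*(iv) The weights.* By bilinearity of $\Pi$,
$$D^*-D=\{\Xi V'+\Pi(G;V',Z')\}+\Pi(G';V,Z+t)+\Pi(G';V',Z').\tag{A.3}$$
Given $\xi$, these three terms are centered and uncorrelated. Call their variances $Q_1,Q_2,Q_3$, so that $Q=Q_1+Q_2+Q_3+\lambda I$.

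The matrix $Q_3$ is deterministic. For $y\ne0$, keeping only the contribution of $G_1'$ gives
$$y^\top Q_3y\ge(2\sqrt\pi)^{-1}\mathbb E\big[f_{Y|X}(X^\top\beta_0)(X^\top H^{-1}y)^2\,X^\top\Omega{\rm Var}(V)\Omega^\top X\big]>0$$
by Assumption 2. So $A$ is continuous in $\xi$, and (a) and (b) follow from Lemma B.4 and the continuous mapping theorem. If $\lambda=\infty$, then $a_n\hat A\to_p0$, because $a_n^{-1}\hat C=O_p(1)$ and $a_n^{-2}\hat Q\succeq nh\lambda_nI$.

Given $\xi$, the variable $T_j^*$ is a polynomial in a Gaussian vector. Its support is an interval, so its quantiles are unique. Convergence of the empirical distributions therefore gives (c). ∎

### Proof of Proposition 3.3

*(i) Reduction to one direction.* Condition (3.2) implies $\Sigma_{jj}>0$. Put $u=U_j/\sqrt{\Sigma_{jj}}$, $\bar\sigma=\sigma_j/\sqrt{\Sigma_{jj}}$ and $Z_\perp=Z-\bar\sigma u$. Then $u$ is standard normal and independent of $(V,Z_\perp,G)$.

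By (3.2), $\omega_j^\top(G_2-G_3)\bar\sigma=\sqrt v\,x$ for some $v>0$ and a standard normal $x$. With $S=s+u$, (3.1) becomes
$$D_j/\sqrt v=Sx+R,\qquad D_j^*/\sqrt v=(S+u')(x+x')+R^*.$$
Here $R^*$ is a polynomial in $(V,Z_\perp,G)$ and their primed copies, and $R=\mathbb E'R^*$. Neither involves $s$, $u$ or $u'$. Consequently,
$$C_{jj}=\sqrt{\Sigma_{jj}v}\;x,\qquad Q_{jj}/v=S^2+2Sy+q\ge1,$$
where $y={\rm Cov}'(x',R^*)$ and $q=1+x^2+{\rm Var}'(R^*)+\lambda/v$ are polynomials in $(V,Z_\perp,G)$. Measuring $T_j$ and $T_j^*$ in units of $\sqrt{\Sigma_{jj}}$, we have
$$T_j=u-\frac{x(Sx+R)}{S^2+2Sy+q},\qquad T_j^*-T_j=u'-\frac{x\{Sx'+u'(x+x')+R^*-R\}}{S^2+2Sy+q}.$$

Write $\doteq$ for equality up to $O(s^{-3}\log^Ls)$, for some constant $L$. The probability that some entry of $\xi$ or $\xi'$ exceeds $\log s$ in absolute value decays faster than every power of $s$. The denominator is at least one and the numerators are polynomials, so this event is negligible in all moments and probabilities below. Outside it,
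$$T_j\doteq\Big(1+\frac{x^2}{s^2}\Big)u-\frac{x^2}s+\frac{R_1}{s^2},\qquad
T_j^*-T_j\doteq\Big(1-\frac{x(x+x')}{s^2}\Big)u'-\frac{xx'}s+\frac{R_2}{s^2}.\tag{A.4}$$
Here $R_1=2x^2y-xR$ does not involve $u$. The term $R_2=xx'(u+2y)-x(R^*-R)$ does not involve $u'$, and $\mathbb E'R_2=0$.

*(ii) Risk.* Since $u$ is centered and independent of $(x,R_1)$, (A.4) gives
$$\mathbb ET_j^2\doteq1+\frac{2\,\mathbb Ex^2+\mathbb Ex^4}{s^2}=1+\frac5{s^2}.$$

*(iii) Coverage.* Integrate first over $u'$. Its density is bounded, so the remainder in (A.4) changes probabilities by an amount of the same order. Taylor's formula then gives, uniformly for bounded $z$,
$$\mathbb P(T_j^*-T_j\le z\mid\xi)\doteq\mathbb E'\,\Phi\Big(z+\frac{xx'}s+\frac{zx(x+x')-R_2}{s^2}\Big)\doteq\Phi(z)+\frac{z\phi(z)x^2}{2s^2}.$$
The two conditional quantiles of $T_j^*$ are therefore $T_j\pm z_\alpha\{1-x^2/(2s^2)\}$, in the sense of $\doteq$.

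Now condition on $(V,Z_\perp,G)$. By (A.4), up to errors of the same order in the endpoints, this interval contains zero exactly when
$$|u-\mu|\le z_\alpha\Big(1-\frac{3x^2}{2s^2}\Big),\qquad \mu=\frac{x^2}s-\frac{R_1}{s^2}.$$
The conditional probability of this event is $\doteq1-\alpha-z_\alpha\phi(z_\alpha)(3x^2+x^4)/s^2$, and $\mathbb E(3x^2+x^4)=6$.

The calculation applies to both the open and the closed limiting interval. By Proposition 3.2(c) and the portmanteau theorem, $\pi_j(t)$ lies between their coverage probabilities. ∎

### Proof of Proposition 3.4

The case $\lambda=\infty$ is immediate. Otherwise write $D=D_{[1]}+D_{[2]}-D_{[3]}$, where
$$D_{[1]}=\Xi V+\Pi(G;V,Z),\qquad D_{[2]}=\Pi(G;V,Z+t),\qquad D_{[3]}=\Pi(G;V,Z).$$
Compare these with (A.3). Given $G$, the vector $D_{[1]}$ is centered with variance $Q_1$. Given $(V,Z)$, the vector $D_{[2]}$ is centered with variance $Q_2$. The vector $D_{[3]}$ is centered with variance $Q_3$.

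Each $D_{[k]}$ lies in the range of $Q_k$, and $Q\succeq Q_k$. With $Q_k^+$ the pseudoinverse, it follows that
$$\mathbb E[D_{[k]}^\top Q^{-1}D_{[k]}]\le\mathbb E[D_{[k]}^\top Q_k^{+}D_{[k]}]\le p.$$
Hence $\mathbb E[D^\top Q^{-1}D]\le9p$. The same argument in one coordinate gives $\mathbb E[D_j^2/Q_{jj}]\le9$.

The covariance inequality gives $C_{jj}^2\le\Sigma_{jj}Q_{jj}$ and $CQ^{-1}C^\top\preceq\Sigma$. Thus $(AD)_j^2$ is at most $\Sigma_{jj}D_j^2/Q_{jj}$ for componentwise weights, and at most $\Sigma_{jj}D^\top Q^{-1}D$ for matrix weights. Minkowski's inequality completes the proof. ∎

### Proofs of Propositions 4.1 and 4.2

*(i) The limit in model (4.1).* We have
$$H=\phi(0)I,\qquad J=H/\rho,\qquad \Lambda_{\rm unlab}=I/4,\qquad W=\kappa I,\qquad \Omega=(\kappa/\rho)I.$$
Also $G_3=0$ and $Z=U$. Measure vectors in units of $\sqrt{\Sigma_{11}}$. Then $U\sim N(0,I)$ and $V\sim N(0,\nu^2I)$ are independent, with $\nu^2=\rho^2/(1-\kappa^2)$.

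The products $X_kX_l$, $k<l$, are centered and orthonormal, and $X_k^2=1$. Hence, up to a common constant, $G_2=M$ and $G_1=\sqrt\rho\,M_1$, where $M_1$ is an independent copy of $M$. The symmetric matrix $M$ has independent standard normal entries above the diagonal, and all its diagonal entries equal one further independent standard normal variable. Put
$$\Gamma(z)=\mathbb E[Mzz^\top M]=\|z\|^2I+2zz^\top-2\,{\rm diag}(z_k^2).$$

Multiplying $D$ and $D^*$ by a common constant does not change $T$ or $T^*$. With $S=U+t$, we may therefore take
$$D^*=(M+M')(S+U')-(2M+M'-\rho^{-1/2}M_1')(V+V').$$
This gives $C=M$ and
$$T=U-MQ^{-1}M(S-2V),\tag{A.5}$$
$$Q=(1+4\nu^2)M^2+\Gamma(S-V)+\rho^{-1}\Gamma(V)+p(1+\nu^2+\nu^2/\rho)I.\tag{A.6}$$

*(ii) Proposition 4.1.* For $p=1$, the two ensembles coincide, $M=x$ is standard normal, and $\Gamma(z)=z^2$. As $\rho\to0$, we have $\nu^2/\rho\to0$ and $\Sigma/\Sigma_{\rm lab}\to1$. Since $Q\ge1$, dominated convergence shows that $T$ converges in $L^2$ to the right side of (4.2), which we call $T_0$. It suffices to prove both strict inequalities for $T_0$.

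Let $s=0$. Put $P=u^2+x^2$, which is exponential with mean 2, and let $\iota=\mathbb E(1+P)^{-1}$. Integration by parts gives $\mathbb E(1+P)^{-2}=(1-\iota)/2$. In polar coordinates,
$$\mathbb ET_0^2=1-\frac14\,\mathbb E\frac{P^2}{1+P}+\frac1{16}\,\mathbb E\frac{P^3}{(1+P)^2}=1-\frac{1+\iota}4+\frac{7\iota-1}{32}=\frac{23-\iota}{32}<\frac{23}{32}.$$

Let $s=4$, so that $S\sim N(4,1)$, and put $F=1+x^2+S^2$. Gaussian integration by parts in $u$ gives
$$\mathbb ET_0^2-1=\mathbb E\,\frac{x^2\{(x^2+2)(S^2-2)+2\}}{F^2}.$$
The event $S^2<2$ has probability at most $\Phi(\sqrt2-4)<0.005$. On it, the integrand is at least $-2x^2/(1+x^2)$, whose mean is at least $-1$ by Jensen's inequality. Off it, the integrand is at least $F_0/F^2$, where $F_0=x^2(x^2+2)(S^2-2)_+$.

We use the moments
$$\mathbb E[x^2(x^2+2)]=5,\qquad \mathbb E[x^2(x^2+2)(1+x^2)]=26,\qquad \mathbb E(S^2-2)=15,\qquad \mathbb E[(S^2-2)S^2]=321.$$
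Taking positive parts increases the last two by at most $0.01$ and $0.005$. Hence $\mathbb EF_0\ge75$ and $\mathbb E[F_0F]\le26(15.01)+5(321.005)<1996$. By Hölder's inequality,
$$\mathbb ET_0^2-1\ge\frac{(\mathbb EF_0)^3}{(\mathbb E[F_0F])^2}-0.005\ge\frac{75^3}{1996^2}-0.005>0.1 .$$

*(iii) Proposition 4.2.* In the present units, $t=K\sqrt p\,e_1$. The operator norm of the off-diagonal part of $M$ is $(2+o_p(1))\sqrt p$ (Bai and Yin, 1988). So, with probability tending to one as $p\to\infty$,
$$\|M\|\le3\sqrt p,\quad \|Me_1\|^2\ge p/2,\quad \|U\|\le2\sqrt p,\quad \|V\|\le2\nu\sqrt p,\quad |U_1|\le p^{1/4}.$$

We have $\Gamma(t)=K^2pI$ and $0\preceq\Gamma(z)\preceq3\|z\|^2I$. The Cauchy–Schwarz inequality then gives $\|\Gamma(t+z)-\Gamma(t)\|\le6\|t\|\|z\|+3\|z\|^2$. On the event above, (A.6) yields $\|Q-K^2pI\|\le LKp$ for $K\ge1$, where $L$ depends only on $\rho$.

If $K\ge2L$, the eigenvalues of $Q$ lie in $[K^2p/2,\,2K^2p]$. Therefore
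$$e_1^\top MQ^{-1}Mt\ge\frac{\sqrt p}{4K},\qquad |e_1^\top MQ^{-1}M(U-2V)|\le\frac{18(2+4\nu)\sqrt p}{K^2}.$$
For a sufficiently large fixed $K$, (A.5) gives $T_1\le p^{1/4}-\sqrt p/(8K)$ with probability tending to one. This proves the risk bound.

Finally, $\mathbb E'T_1^*=T_1$ and ${\rm Var}'(T_1^*)=1-(CQ^{-1}C^\top)_{11}\le1$. By Chebyshev's inequality, the upper endpoint of the limiting interval is at most $T_1+\sqrt{2/\alpha}$, which is negative with probability tending to one. Proposition 3.2(c) gives $\pi_1(t)\to0$. ∎

## B Supporting lemmas

**Lemma B.1.** *Let $\theta_n=\theta+O(n^{-1/2})$ be deterministic. For raw multipliers and $k=1,2,3$:*

*(a) $\sup_\beta\|\hat\Psi_k^{(b)}-\bar\Psi_k\|=\tilde O(n_k^{-1/2})$. Uniformly in $\beta$, we have $\bar\Psi_1(\beta)=\Psi_1(\beta)+O(h^2)$ and $\bar\Psi_2(\beta)=\bar\Psi_3(\beta)=\Psi_2(\beta+t/\sqrt n)+O(h^2)$.*

*(b) $\nabla\hat\Psi_k^{(b)}(\theta_n)=\nabla\bar\Psi_k(\theta_n)+\tilde O(a_n)$ and $\nabla\bar\Psi_k(\theta_n)=\nabla\Psi_k(\theta)+O(h)$.*

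*(c) If $\beta$ and $\tilde\beta$, possibly random and dependent on $b$, both equal $\theta_n+\tilde O(n^{-1/2})$, then*
$$\hat\Psi_k^{(b)}(\beta)-\hat\Psi_k^{(b)}(\tilde\beta)=\{\nabla\hat\Psi_k^{(b)}(\theta_n)+\tilde O(a_n\delta_n)\}(\beta-\tilde\beta).$$

*Proof.* Since $B$ grows polynomially, a union bound over $b$ in an exponential inequality costs only a logarithmic factor.

(a) We have $\psi_h(\beta;y,x)=\int\psi(\beta;y+hv,x)\phi(v)\,dv$. The supremum is thus bounded by that over the functions $w\,\psi(\beta;y+v,x)$, indexed by $(\beta,v)$. Each coordinate of this family is a fixed, uniformly bounded VC-subgraph class. For such a class the expected uniform deviation is $O(n_k^{-1/2})$ (van der Vaart and Wellner, 2023, Theorems 2.6.7 and 2.14.1). The bounded differences inequality gives the first claim. The bias bounds follow from the Lipschitz densities and the symmetry of $\phi$.

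(b) The summands of the gradient are $O(h^{-1})$ with variance $O(h^{-1})$, so Bernstein's inequality gives the first claim. The second follows from the Lipschitz densities and $n^{-1/2}\le h$.

(c) The summands of the second derivative are $O(h^{-2})$ with variance $O(h^{-3})$. Their means are bounded, because for a Lipschitz density $f$,
$$\int h^{-2}\phi'\Big(\frac{z-y}h\Big)f(y)\,dy=h^{-1}\int\phi'(v)\{f(z-hv)-f(z)\}\,dv=O(1).$$
They are also Lipschitz in $\beta$ with constant $O(h^{-3})$. Apply Bernstein's inequality on a grid of mesh $h^3$ in the unit ball around $\theta_n$. Since $nh^3\le1\le nh$, the second derivative is $\tilde O((nh^3)^{-1/2})$ uniformly on that ball. Multiplying by the distance $\tilde O(n^{-1/2})$ gives the claim. ∎

**Lemma B.2.** *We have $\theta_{1,n}=\beta_0+O(h^2)$ and $\theta_{2,n}=\theta_{3,n}=\gamma_0-t/\sqrt n+O(h^2)$. With probability tending to one, all roots in Section 2.1 exist. For either type of multiplier and any choice of roots,*
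$$\sqrt{n_k}(\hat\theta_k^{(b)}-\theta_{k,n})=-(\hat H_k^{(b)})^{-1}g_k^{(b)}+\tilde O(a_n\delta_n),\tag{B.1}$$
$$\hat W=W_n+\tilde O(n^{-1/2}),\qquad \hat\beta_{\rm SD}^{(b)}=\beta_0+\tilde O(n^{-1/2}).$$

*Proof.* The map $\Psi_1$ is the gradient of a convex function. It vanishes at $\beta_0$ and has a continuous derivative, equal to $H$ there. Hence, for some $c>0$, we have $v^\top\Psi_1(\beta_0+sv)\ge c\min(s,1)$ for all unit vectors $v$ and all $s\ge0$.

Consider any continuous map within uniform distance $\epsilon<c$ of $\Psi_1$. It points outward on the unit sphere around $\beta_0$, so it has a zero by Brouwer's theorem. All its zeros lie within $\epsilon/c$ of $\beta_0$. The same holds for $\Psi_2$ and $\gamma_0$.

By Lemma B.1(a), this locates $\theta_{k,n}$ and gives $\hat\theta_k^{(b)}=\theta_{k,n}+\tilde O(n^{-1/2})$. Parts (b) and (c), with $g_k^{(b)}=\tilde O(1)$, then give (B.1).

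The sample moments in $\hat W$ are averages of polynomials in $X$ times products of at most two half-space indicators. The VC bound controls them uniformly in $\beta$ at rate $\tilde O(n^{-1/2})$. Their expectations are Lipschitz in $\beta$ and in the drift, since the densities are bounded. This proves the claim for $\hat W$.

Finally, $\bar\Psi_2=\bar\Psi_3$, so the SD score is within uniform distance $\tilde O(n^{-1/2})$ of $\Psi_1$. The argument above applies to it as well. ∎

**Lemma B.3.** *Let $\Lambda_{12}=\mathbb E[\psi(\beta_0;Y,X)\psi(\gamma_0;\hat Y,X)^\top]$ and $\Lambda_{22}={\rm Var}\,\psi(\gamma_0;\hat Y,X)$. With $\hat H_k=\hat H_k^{(0)}$,*
$$\tilde W=(1+r_n)^{-1}\hat H_1^{-1}\Lambda_{12}\hat H_2^{-1}\hat H_3\Lambda_{22}^{-1}\hat H_3+\tilde O(a_n\delta_n).$$
*If $\gamma_0=\beta_0$, then $\Lambda_{12}=\Lambda_{\rm cov}$ and $\Lambda_{22}=\Lambda_{\rm unlab}$.*

*Proof.* Write $g_k^{(b)}=g_k^{(0)}+\dot g_k$ and $\hat H_k^{(b)}=\hat H_k+a_n\dot G_k$. Both $\dot g_k$ and $\dot G_k$ are linear in the signs $w_{b,i}-1$. Up to $\tilde O(a_n\delta_n)$, the right side of (B.1) equals
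$$-\hat H_k^{-1}(g_k^{(0)}+\dot g_k)+a_n\hat H_k^{-1}\dot G_k\hat H_k^{-1}(g_k^{(0)}+\dot g_k).\tag{B.2}$$

Condition on the data. The entries of $\dot g_k$ have bounded variance, and those of $\dot G_k$ have variance $O({\rm tr}\,\hat H_k)$. By Khintchine's inequality, (B.2) has conditional fourth moment $\tilde O(1)$. By Chebyshev's inequality, its sample covariances are within $\tilde O(B^{-1/2})$ of its conditional covariances.

In those conditional covariances, products of three multiplier sums have mean zero by symmetry. The covariance between entries of $\dot G_k$ and $\dot g_l$ is $O(h^{1/2}\,{\rm tr}\,\hat H_k)$. The second term of (B.2) therefore contributes only $\tilde O(a_nh^{1/2}+a_n^2)$.

The conditional covariance of $\dot g_1$ and $\dot g_2$ is an average of products of bounded scores. Each smoothed score is within $O(h)$ of its unsmoothed limit in $L^1$, so this average is $\Lambda_{12}+\tilde O(h)$. Likewise, the conditional variance of $\dot g_3$ is $\Lambda_{22}+\tilde O(h)$. Hence
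$$n\,\widehat{\rm Cov}(\hat\beta_{\rm lab},\hat\gamma_{\rm lab})=\hat H_1^{-1}\Lambda_{12}\hat H_2^{-1}+\tilde O(a_n\delta_n),$$
$$N\,\widehat{\rm Var}(\hat\gamma_{\rm unlab})=\hat H_3^{-1}\Lambda_{22}\hat H_3^{-1}+\tilde O(a_n\delta_n).$$
Since $\Lambda_{22}\succeq\min(\tau,1-\tau)^2\,\mathbb E[XX^\top]\succ0$, the result follows. ∎

**Lemma B.4.** *Let $\zeta_{n,i}$ be a vector function of the $i$th observation, with $\max_i\|\zeta_{n,i}\|\le\epsilon_n$ for a deterministic $\epsilon_n\to0$. Suppose that $\sum_i{\rm Var}(\zeta_{n,i})\to\Theta$ and $\sum_i\mathbb E[\zeta_{n,i}\zeta_{n,i}^\top]\to\Theta'$. Put*
$$\xi_n=\sum_i(\zeta_{n,i}-\mathbb E\zeta_{n,i}),\qquad \dot\xi_n^{(b)}=\sum_i(w_{b,i}-1)\zeta_{n,i},$$
*with raw multipliers. Suppose $F^{(b)}=P_n(\xi_n,\dot\xi_n^{(b)})+o_p(1)$ uniformly in $b$, where the $P_n$ are polynomial maps of bounded degree whose coefficients converge to those of $P$.*

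*Let $\xi\sim N(0,\Theta)$ and $\xi'\sim N(0,\Theta')$ be independent. Then, jointly with $\xi_n\to_d\xi$, the empirical law and the sample variance of $F^{(1)},\dots,F^{(B)}$ converge in distribution to the conditional law and variance of $P(\xi,\xi')$ given $\xi$.*

*Proof.* Lindeberg's theorem gives $\xi_n\to_d\xi$. Each entry of $\hat\Theta=\sum_i\zeta_{n,i}\zeta_{n,i}^\top$ has variance $O(\epsilon_n^2)$, so $\hat\Theta\to_p\Theta'$.

Consider any deterministic sequence of data sets along which $\xi_n\to x$ and $\hat\Theta\to\Theta'$. Along it, $\dot\xi_n^{(1)}\to_d\xi'$ by Lindeberg's theorem, and all its moments are bounded by Khintchine's inequality. The replications are conditionally independent and $B\to\infty$. By Chebyshev's inequality, for any polynomial or bounded continuous function $\ell$, the average of $\ell(P_n(\xi_n,\dot\xi_n^{(b)}))$ over $b$ converges in probability to $\mathbb E\,\ell(P(x,\xi'))$.

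This limit is continuous in $x$, and $\xi_n$ is tight. Hence, unconditionally, the average differs by $o_p(1)$ from the same function evaluated at $x=\xi_n$. The continuous mapping theorem gives the joint limits. The uniform $o_p(1)$ remainder affects neither the limiting empirical law nor, by the Cauchy–Schwarz inequality, the limiting sample variance. ∎
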